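# Ridge Regression Can Be Tuned from Data Without Double Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimally tuned ridge regression is known to avoid sample-wise double descent for isotropic Gaussian data, and for general covariances in the proportional limit. But the optimal penalty depends on the unknown distribution. We ask whether a penalty chosen from the data can give the same guarantee. We construct one tuning rule under which the expected test risk strictly decreases with every additional sample, for every Gaussian linear model with normalized inputs: any dimension, covariance, ground truth and noise level. Its risk is within $O(\sqrt{\log n/n})$ of the best penalty that is not superpolynomially small and does not nearly interpolate. We prove that no monotone rule has a better rate. Generalized cross-validation does have a better rate, so the most accurate tuning rules are necessarily non-monotone.

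## 1 Introduction

The test risk of a learning algorithm can rise when the algorithm is given more data. This is the sample-wise form of double descent (Belkin et al., 2019; Hastie et al., 2022). Nakkiran, Venkat, Kakade and Ma (2021) proposed regularization as the remedy. They proved that ridge regression with the optimal penalty is monotone in the sample size for isotropic Gaussian covariates, and they conjectured the same for every covariance.

The optimal penalty is supplied by an oracle that knows the distribution. A learner has to estimate it, and consistency of the estimate is not enough to preserve monotonicity. One sample typically changes the risk by $1/n$ or less, while tuning errors can cost $1/\sqrt n$. Indeed, we will see that generalized cross-validation (GCV) is non-monotone even on isotropic data. We therefore ask:

> *Can regularization be tuned from data so that more data never hurts, and how much accuracy does this cost?*

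**Our Contributions.** We answer both questions for Gaussian linear regression.

1. **Monotonicity without an oracle or isotropy.** A single data-driven rule makes ridge regression strictly monotone at every sample size and for every covariance. Its regret against the oracle is $O(\sqrt{\log n/n})$, uniformly over all models (Theorem 1).
2. **The price of monotonicity.** Every monotone rule has regret $\Omega(\sqrt{\log n/n})$. More generally, regret of order $T/\sqrt n$ forces the risk to rise by $e^{-T^2}/\sqrt n$ on some model (Theorem 2).
3. **Cross-validation is more accurate and not monotone.** GCV has regret $O(\sqrt{\log\log n/n})$, so monotonicity has a real cost (Proposition 3).

Three comments explain the scope of these results.

**Tuning vs Wrapping.** The rule always returns a ridge fit to all $n$ samples. It may not discard data, return an old model or add noise to predictions. It only chooses $\lambda\in[0,\infty]$.

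**The benchmark.** Monotonicity is unconditional. Regret is measured against penalties that are at least polynomially small and leave a fixed, arbitrarily small fraction of the degrees of freedom unused. No rule can match the oracle without some restriction of this kind (Proposition 4).

**Normalization.** We assume $\mathbb E\|x\|^2=1$, so the overall input scale is known. Some such knowledge is needed. In dimension one, a rule whose one-sample risk on pure noise stays bounded as the input variance grows must return zero almost everywhere. Monotonicity then forces it to return zero at every $n$.

### 1.1 Related Works

The closest work is Nakkiran et al. (2021). The isotropic oracle risk also appears in Dicker (2011). Oracle monotonicity beyond isotropy has been proved in the proportional limit (Wu and Xu, 2020; Patil and Du, 2023; Patil et al., 2024). Simon et al. (2024) and Ruben et al. (2024) prove it for deterministic risk approximations. These works compare sample sizes at a fixed effective regularization, and our penalty update is an empirical version of that idea. Theorem 1 concerns an implementable rule and does not imply the finite-sample oracle conjecture.

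GCV is due to Golub et al. (1979). Its accuracy in high dimensions was studied by Patil et al. (2021) and Misiakiewicz and Saeed (2024), among others. Such results do not determine the sign of a one-step change in risk.

Loog et al. (2019) raised risk monotonicity as a general problem. Monotone procedures are known for bounded losses with high probability (Mhammedi, 2021), for classification in expectation (Pestov, 2022; Bousquet et al., 2022), and asymptotically by subsampling (Patil et al., 2022). They may withhold data from the final fit. From Bousquet et al. we borrow the idea of combining cautious switching with a shrinking, deliberate loss of accuracy. A tuning rule cannot always create such a loss, so we need a second mechanism for weak signals.

Our lower bound adapts the constrained-risk method of Lepski (1990) and Brown and Low (1996). The spectral split in Appendix A.2 follows Bartlett et al. (2020).

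## 2 Sample Monotonicity Without an Oracle

A *model* consists of a dimension $d$, a covariance $\Sigma\succeq0$ with $\operatorname{tr}\Sigma=1$, a vector $\beta^*$ and a noise level $\sigma\ge0$. Samples are i.i.d., with
$$x\sim\mathcal N(0,\Sigma),\qquad y=\langle x,\beta^*\rangle+\mathcal N(0,\sigma^2),\qquad s^2:=\mathbb Ey^2>0.$$
Given $n$ samples $(X,\vec y)$, the ridge estimator is $\hat\beta_{n,\lambda}=(X^\top X+\lambda I)^{-1}X^\top\vec y$. It is defined by limits at $\lambda=0,\infty$. Let $L_n(\lambda)$ be its test mean squared error given the data, and let $R_n(\lambda)=\mathbb EL_n(\lambda)$. Put
$$H=X(X^\top X+\lambda I)^{-1}X^\top,\qquad h_n(\lambda)=\operatorname{tr}H/n,\qquad \bar h_n=\mathbb Eh_n .$$

A *tuning rule* chooses $\hat\lambda_n\in[0,\infty]$ from the first $n$ samples, possibly at random. Its risk is $\bar R_n=\mathbb EL_n(\hat\lambda_n)$. Fix $\eta\in(0,1/16]$ and define
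$$\Lambda_n=\{\lambda\ge n^{-1/\eta}:\bar h_n(\lambda)\le1-\eta\},\qquad
\mathrm{Reg}_n=\sup_{\text{models}}\frac{\bar R_n-\inf_{\lambda\in\Lambda_n}R_n(\lambda)}{s^2}.$$
By Lemma 1 below, $\Lambda_n$ contains every $\lambda\ge\eta/(1-\eta)$. If $d\le(1-\eta)n$, it contains every $\lambda\ge n^{-1/\eta}$.

**Theorem 1.** *There is a tuning rule, depending only on $\eta$, such that for every model and every $n\ge1$,*
$$\bar R_{n+1}<\bar R_n .$$
*Moreover, $\mathrm{Reg}_n\le C_\eta\sqrt{\log(n+1)/n}$.*

### 2.1 The Tuning Rule

The rule uses an absolute constant $C_0$, and constants $C_1,N_0$ that depend on $\eta$. They are chosen sufficiently large in that order. Define a *default schedule* and the normalized GCV score by
$$\lambda^0_1=C_0,\qquad \lambda^0_{n+1}=\lambda^0_n\,e^{3/(4(n+1))},\qquad
G_n(\lambda)=\frac{\|\vec y-X\hat\beta_{n,\lambda}\|^2}{\|\vec y\|^2(1-h_n(\lambda))^2}.$$
Note that $\lambda_n^0\asymp n^{3/4}$. Divide time into *epochs* $[N,2N)$, where $N$ is a power of two. For $n$ in this epoch, set $\varepsilon_n=C_1\sqrt{\log N/N}$ and
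$$\mathcal C_n=\{\lambda\in[n^{-1/\eta},n^2]:h_n(\lambda)\le1-\eta/2-4\varepsilon_n\}.$$

The rule keeps a *state* $(\lambda,p)$, whose *score* is $p+(1-p)G_n(\lambda)$. When sample $n$ arrives, it does the following.

1. **Carry forward.** If there has been no switch in the current epoch, use the default state $(\lambda_n^0,0)$. Otherwise update
$$\lambda\leftarrow\lambda+\frac{\lambda}{n(1-h_n(\lambda))},\qquad p\leftarrow p-\frac{p}{20N}.$$
2. **Test.** Skip this step if $n<N_0$ or $\mathcal C_n$ is empty. Let $\tilde\lambda$ minimize $G_n$ on $\mathcal C_n$, with value $g$. If $\min\{1,\text{score}\}>g+102\varepsilon_n$, *switch* to the state $\big(\tilde\lambda,\ 100\varepsilon_n/(1-g)\big)$. Its score is $g+100\varepsilon_n$.
3. **Output** $\infty$ with probability $p$, and $\lambda$ otherwise.

The default schedule is exactly monotone by itself. The rule leaves it only for a significant gain, and holds part of that gain in reserve through $p$. Spending the reserve pays for the errors of adaptive selection.

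No external randomness is needed. The angle of $(y_1,y_2)$ is uniform and independent of all states and losses at times $n\ge2$, so it can serve as the coin.

### 2.2 Analysis

The rule is invariant to rescaling $y$, so take $s=1$. After appending a zero coordinate to $x$, we can write $x=\Sigma^{1/2}z$ and $y=\langle\theta,z\rangle$, where $z$ is standard Gaussian and $\|\theta\|=1$. Let $Z$ have rows $z_i$, and put
$$K=XX^\top,\quad M=\Sigma^{1/2}(X^\top X+\lambda I)^{-1}\Sigma^{1/2},\quad v=\theta-MZ^\top\vec y,\quad r=Zv .$$
Then $L_n=\|v\|^2$ and $H=ZMZ^\top$, and $r=(I-H)\vec y$ is the residual. The matrix $M$ decreases in both $n$ and $\lambda$, and
$$M\preceq\Sigma/\lambda,\qquad \|MZ^\top\|^2\le\|M\|\,\|H\|,\qquad L_n\le2+2\|\vec y\|^2/\lambda.\tag{1}$$
Write $\partial=\lambda\,d/d\lambda$. Our first lemma expresses the effects of a new sample and of a larger penalty in the same terms.

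**Lemma 1.** *Compute $M,v$ from $n\ge0$ samples. For a fresh $z$, let $e=\langle z,v\rangle$ and $q=z^\top Mz$. Then*
$$D_n:=\mathbb E[L_{n+1}-L_n\mid z_1,\dots,z_n]=\mathbb E_z\Big[-\frac{2e\,v^\top Mz}{1+q}+\frac{e^2\|Mz\|^2}{(1+q)^2}\Big],\tag{2}$$
$$\partial R_{n+1}=2(n+1)\,\mathbb E\Big[\frac{e\,v^\top Mz}{(1+q)^2}-\frac{e^2\|Mz\|^2}{(1+q)^3}\Big].\tag{3}$$
*If $r^{(n+1)}$ is the residual vector with $n+1$ samples, then*
$$1-\bar h_{n+1}=\mathbb E\frac1{1+q},\qquad \frac{\mathbb E\|r^{(n+1)}\|^2}{n+1}=\mathbb E\frac{e^2}{(1+q)^2}.\tag{4}$$
*Moreover, $\bar h_n(\lambda)$ is nonincreasing in $n$ and $\lambda$, and*
$$\bar h_n(\lambda)\le\frac1{1+\lambda},\qquad 1-\frac{2n}\lambda\le R_n(\lambda)\le \exp(3n/\lambda^2).\tag{5}$$

*Proof.* Give the new sample weight $w$. By the Sherman–Morrison formula, the error vector becomes $v-\frac{we}{1+wq}Mz$. Taking $w=1$ gives (2). The new sample then has residual $e/(1+q)$ and leverage $q/(1+q)$, so exchangeability gives (4).

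Scaling $\lambda$ and all sample weights together leaves the fit unchanged. Hence $\partial L_{n+1}$ is minus the sum of the $n+1$ weight derivatives. These have equal expectations, and differentiating at $w=1$ gives (3).

The claims on $\bar h_n$ follow from (4), $\mathbb Eq\le1/\lambda$ and Jensen's inequality. In an eigenbasis of $M$, with eigenvalues $m_i$,
$$\mathbb E_z\frac{e\,v^\top Mz}{(1+q)^j}=\sum_im_iv_i^2\,\mathbb E_z\frac{z_i^2}{(1+q)^j},\qquad
\mathbb E_z\,e^2\|Mz\|^2=L_n\operatorname{tr}M^2+2v^\top M^2v.\tag{6}$$
Thus $-2L_n/\lambda\le D_n\le3L_n/\lambda^2$. Iterating from $R_0=1$ gives (5). ∎

Two nonnegative quantities govern both effects:
$$a=\mathbb E\,v^\top Mv,\qquad b=\mathbb E\,[L_n\operatorname{tr}M^2].$$
For intuition, suppose $1+q$ were a constant $\gamma$. Adding a sample and raising $\log\lambda$ by $t\gamma/n$ would change the risk by about
$$-2(1-t)\,a/\gamma-(2t-1)\,b/\gamma^2 .$$
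This is nonpositive for $t\in[1/2,1]$, whatever the ground truth. The default schedule uses $t=3/4$ and has $\gamma\approx1$. The carry-forward step uses $t=1$. The next two lemmas make this precise, and are proved in the Appendix.

**Lemma 2.** *There is an absolute $c>0$ such that, for all models and all $n\ge1$,*
$$R_{n+1}(\lambda^0_{n+1})\le R_n(\lambda^0_n)-c\,n^{-3}\operatorname{tr}\Sigma^2 .$$

Define the deterministic intervals
$$I_n=\{\lambda\in[n^{-1/\eta},n^3]:\bar h_n(\lambda)\le1-\eta/4\}.$$
By Lemma 1, $[1,n^3]\subset I_n\subset I_{n+1}$.

**Lemma 3.** *Let $N$ be large and $\varepsilon=\varepsilon_N$. There is an event $\mathcal G$ with $\Pr(\mathcal G^c)\le N^{-32-4/\eta}$ on which the following hold for all $n\in[N,2N]$ and $\lambda\in I_n$.*

*(a) Each of $|L_n-R_n|$, $|G_n-L_n|$ and $|h_n-\bar h_n|$ is at most $\varepsilon/2$ at $\lambda$.*

*(b) Suppose $\lambda\le n^2$, and let $\lambda^+$ be its carried-forward value at time $n+1$. Then $\lambda^+\le2\lambda$ and $R_{n+1}(\lambda^+)\le R_n(\lambda)+\varepsilon/N$.*

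*(c) Suppose $\lambda\le n^2$, and let $\lambda'$ be $\lambda^+$ or $\lambda e^{3/(4(n+1))}$. Then $D_n(\lambda)+L_{n+1}(\lambda')-L_{n+1}(\lambda)$ is within $\varepsilon/N$ of $R_{n+1}(\lambda')-R_n(\lambda)$.*

*Proof of Theorem 1.* Before time $N_0$, Lemma 2 gives monotonicity. It also bounds the risk by $R_1(C_0)\le2$, which $C_\eta$ absorbs. So fix an epoch with $N\ge N_0/2$, and write $\varepsilon=\varepsilon_N$. Then $\varepsilon/2\le\varepsilon_{2N}\le3\varepsilon/4$.

The *loss* of a state at time $n$ is $p+(1-p)L_n(\lambda)$. If $\ell_n$ is the loss after the test, then $\bar R_n=\mathbb E\ell_n$. In Steps 1–3 we work on $\mathcal G$, with $n\in[N,2N]$.

**Step 1: candidates.** We claim that
$$\Lambda_n\cap[0,n^2]\subset\mathcal C_n\subset I_n .$$
The first inclusion follows from (a). For the second, suppose the left endpoint of $I_n$ exceeds $n^{-1/\eta}$. There $\bar h_n=1-\eta/4$, so $h_n>1-\eta/2$ there and at all smaller penalties.

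**Step 2: the reserve.** Call a state *active* if it descends from a switch in $[N,2N)$. For the analysis we also carry an active state forward to time $2N$, although the rule discards it there.

Consider an active state whose last switch had value $g<1-102\varepsilon$. At the switch, the value of $R$ at its penalty is at most $g+\varepsilon$. By (b), each carry-forward step adds at most $\varepsilon/N$. Hence
$$R_n(\lambda)\le g+2\varepsilon<1-100\varepsilon .$$
By (5) this forces $\lambda\le n^2$, so (b) remains applicable by induction. Also $p\ge95\varepsilon/(1-g)$ and $L_n(\lambda)\le g+3\varepsilon$. Every active state therefore satisfies
$$p\,(1-L_n(\lambda))\ge90\varepsilon.\tag{7}$$

Its penalty at time $2N$ also lies in $\mathcal C_{2N}$. Indeed, (a) and the monotonicity of $\bar h$ give
$$h_{2N}(\lambda)\le1-\eta/2-3\varepsilon\le1-\eta/2-4\varepsilon_{2N}.$$

**Step 3: accuracy.** Scores are within $\varepsilon/2$ of losses, so a switch lowers the loss. Before the test, the loss is at most $1+2\varepsilon_n$. This follows from (5) and (a) for the default state, and from (7) for an active state.

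If there is no switch, then $\ell_n\le\min\{1,\text{score}\}+2\varepsilon_n\le g+104\varepsilon_n$. If there is one, then $\ell_n\le g+101\varepsilon_n<1$. In both cases,
$$\ell_n\le\min\{1,\min_{\mathcal C_n}L_n\}+105\varepsilon_n.\tag{8}$$

By Step 1 and (a), $\ell_n\le R_n(\lambda)+106\varepsilon$ for all $\lambda\in\Lambda_n$ with $\lambda\le n^2$. By (5), the same holds for $\lambda>n^2$. By (1), all losses have $L^2$ norm $O(N^{1+1/\eta})$, so $\mathcal G^c$ contributes $O(1/N)$ to $\bar R_n$. This proves the regret bound.

**Step 4: one more sample.** Let $n\in[N,2N)$, with state $(\lambda,p)$. This state depends only on the first $n$ samples. Therefore
$$\Delta:=\ell_{n+1}-\ell_n-(1-p)\big[L_{n+1}(\lambda)-L_n(\lambda)-D_n(\lambda)\big]$$
has mean $\bar R_{n+1}-\bar R_n$. The corresponding quantity for the default schedule is
$$Y:=D_n(\lambda^0_n)+L_{n+1}(\lambda^0_{n+1})-L_{n+1}(\lambda^0_n).$$
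By Lemma 2, $\mathbb EY\le-\omega$, where $\omega:=c(2N)^{-3}\operatorname{tr}\Sigma^2\le\varepsilon/N$. Let $\mathcal S$ be the event that a switch occurs in $[N,2N]$. We claim that
$$\Delta\le Y-\mathbb EY-\omega\qquad\text{on }\mathcal G\cup\mathcal S^c.\tag{9}$$

On $\mathcal S^c$ we have $\Delta=Y$. On $\mathcal G$, if the state at time $n$ is the default, then $\Delta\le Y$ because switches lower the loss. In both cases (9) follows.

Now suppose that $\mathcal G$ holds and the state is active. Let $(\lambda^+,p^+)$ be its continuation, with loss $\ell^+$. Then $\ell_{n+1}\le\ell^+$. Inside the epoch, this is again because switches lower the loss. At time $2N$, Step 2 and (8) give
$$\ell_{2N}\le L_{2N}(\lambda^+)+79\varepsilon<L_{2N}(\lambda^+)+90\varepsilon\le\ell^+ .$$
Using (b), (c) and (7), we obtain
$$\Delta\le(1-p)\big[D_n(\lambda)+L_{n+1}(\lambda^+)-L_{n+1}(\lambda)\big]-\frac{p\,(1-L_{n+1}(\lambda^+))}{20N}\le\frac{2\varepsilon}N-\frac{4.5\varepsilon}N .$$
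By (c), the right side of (9) is at least $-2\varepsilon/N$. This proves (9).

**Step 5: false switches.** Since $\operatorname{tr}\Sigma^2$ can be arbitrarily small, the exceptional event must be controlled relative to it. We have
$$G_n(\lambda)=\frac{\vec y^\top(K+\lambda I)^{-2}\vec y/\|\vec y\|^2}{(\operatorname{tr}(K+\lambda I)^{-1}/n)^2}\ge1-4\|K-I\|.$$
So on $\mathcal S$, the Gram matrix of the first $2N$ inputs satisfies $\|K-I\|_F\ge N^{-1/2}$. Each entry of $K-I$ is a centered Gaussian quadratic form with variance at most $2\operatorname{tr}\Sigma^2$. Its eighth moment is therefore $O((\operatorname{tr}\Sigma^2)^4)$. Markov's inequality gives
$$\Pr(\mathcal S)\le CN^{12}(\operatorname{tr}\Sigma^2)^4 .$$
By (9) and Hölder's inequality,
$$\mathbb E\Delta\le-\omega+O(N^{1+1/\eta})\Pr(\mathcal G^c)^{1/4}\Pr(\mathcal S)^{1/4}\le-\omega+O(N^{-4}\operatorname{tr}\Sigma^2).$$
This is negative when $N_0$ is large. ∎

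## 3 The Price of Monotonicity

This section shows that the rate in Theorem 1 is optimal. The lower bound holds even for rules that know $\Sigma$ and $\sigma$.

**Theorem 2.** *There are absolute constants $c,T_0>0$ such that the following holds for all large $n$ and all $T\in[T_0,\frac12\sqrt{\log n}]$. If a tuning rule has $\mathrm{Reg}_n\le cT/\sqrt n$, then on some model*
$$\bar R_n\ge\bar R_1+s^2e^{-T^2}/\sqrt n .$$
*In particular, every rule that is monotone on all models has $\mathrm{Reg}_n\ge\frac c2\sqrt{\log n/n}$.*

We put the signal in one weak direction, behind many strong irrelevant ones. Ridge regression can learn the signal only by fitting the irrelevant directions too, and we make this trade nearly even.

Let $k=\lfloor n/10\rfloor$ and $\mu=n^{-8}$. Take
$$\Sigma=\operatorname{diag}\big(\tfrac{1-\mu}kI_k,\ \mu\big),\qquad y=\rho\zeta+\xi,$$
where $\zeta$ is the standardized last input coordinate, $\xi\sim\mathcal N(0,1)$ and $0\le\rho\le1$. Here $s^2=1+\rho^2$. Let $m=n-k+2$, and let $E$ be the event $\{\hat\lambda_n\le n^{-4}\}$.

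**Lemma 4.** *There is a random variable $F$, distributed as a ratio $\chi^2_k/\chi^2_m$ of independent chi-squares, such that every rule satisfies*
$$\bar R_n\ge s^2+\mathbb E[(F-\rho^2)\mathbf 1_E]-O(n^{-3}).$$
*Every rule also satisfies $\bar R_1\le s^2+O(1/n)$.*

*Proof.* Let $(\hat w,\hat\rho)$ be the ridge coefficients on the standardized coordinates. The test risk is $1+(\rho-\hat\rho)^2+\|\hat w\|^2$. Let $Z$ now denote the first $k$ standardized columns. The normal equations give
$$\hat\rho=\frac{\mu\langle\vec\zeta,r\rangle}\lambda,\qquad
\hat w=\Big(Z^\top Z+\frac{\lambda k}{1-\mu}I\Big)^{-1}Z^\top\big(\vec\xi+(\rho-\hat\rho)\vec\zeta\,\big).$$
On $E^c$, the test risk is thus at least $s^2-2n^{-4}\|\vec\zeta\|\|\vec y\|$.

Put $t_1=Z^\dagger\vec\xi$ and $t_2=Z^\dagger\vec\zeta$, and define
$$F=\min_u\big(u^2+\|t_1+ut_2\|^2\big)=t_1^\top(I+t_2t_2^\top)^{-1}t_1 .$$
On $E$, the test risk is at least $1+F-4n^{-3}\|(Z^\top Z)^{-1}\|F$. Both error terms have mean $O(n^{-3})$.

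Given $Z$, the vectors $t_1,t_2$ are i.i.d. $\mathcal N(0,(Z^\top Z)^{-1})$. Integrating against the Wishart density shows that their joint density is proportional to
$$\det(I+t_1t_1^\top+t_2t_2^\top)^{-(n+2)/2}=\big[(1+\|t_2\|^2)(1+F)\big]^{-(n+2)/2}.$$
Hence $F$ has density proportional to $f^{k/2-1}(1+f)^{-(k+m)/2}$, as claimed.

With one sample, every ridge fit equals $t\,xy/\|x\|^2$ for some $t\in[0,1]$. Its test risk is at most $s^2+(2\mu|\zeta y|+y^2/k)/\|x\|^2$. Finally, $\|x\|^2\ge(1-\mu)\chi_k^2/k$, where this chi-square is independent of $(\zeta,y)$. ∎

*Proof of Theorem 2.* Let $V=k/m$ and $\nu=2\sqrt{V/n}$. We compare the signals
$$\rho_+=\sqrt V+\frac T{100\sqrt n},\qquad\rho_-=\sqrt V-\frac T{\sqrt n}.$$

**Under $\rho_+$ the rule must fit.** The penalty $\lambda=n^{-16}$ lies in $\Lambda_n$. Its variance is at most that of least squares, which is $(k+1)/(n-k-2)$. Its squared bias is at most $\lambda\|\beta^*\|^2\,\mathbb E\|M\|=O(n^{-8})$. So the benchmark is at most $1+V+O(1/n)$.

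Since $\mathbb E|F-V|=O(n^{-1/2})$ and $s^2\le2$, Lemma 4 shows that $\bar R_n$ exceeds the benchmark by at least
$$(\rho_+^2-V)\Pr\nolimits_+(E^c)-O(n^{-1/2}),$$
while by assumption the excess is at most $2cT/\sqrt n$. Now $\rho_+^2-V\ge T\nu/100$. For small $c$ and large $T_0$, it follows that $\Pr_+(E)\ge1/2$.

**Under $\rho_-$ it then sometimes fits.** Under $\Pr_+$, the log-likelihood ratio of $\Pr_+$ to $\Pr_-$ has mean $(1.01T)^2/2$ and variance $O(T^2)$. For large $T_0$, it is at most $0.6T^2$ with probability at least $3/4$. Therefore
$$\Pr\nolimits_-(E)\ge\tfrac14e^{-0.6T^2}.$$

**Lucky samples cannot repay this cost.** The rule might gain on samples where $F$ is unusually small. For $u=o(1)$, a Chernoff bound gives
$$\Pr(F\le V-u)\le\inf_{t}\,(1+2t)^{-k/2}\big(1-2t(V-u)\big)^{-m/2}=\exp\Big(-(1+o(1))\frac{mu^2}{4V(1+V)}\Big),$$
where the infimum is over $0\le t<1/(2V)$. Since $m/(n(1+V))\to0.81$, we get $\Pr(F\le V-t\nu)\le e^{-0.8t^2}$ for $0\le t\le\log n$. Integrating this tail gives
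$$\mathbb E\big(V-(T-1)\nu-F\big)_+\le\nu e^{-0.7T^2}+O(n^{-3}).$$
Also $\rho_-^2+\nu/2\le V-(T-1)\nu$. By Lemma 4, under $\rho_-$,
$$\bar R_n-s^2\ge\nu\big(\tfrac18e^{-0.6T^2}-e^{-0.7T^2}\big)-O(n^{-3})\ge3e^{-T^2}/\sqrt n .$$
To finish, note that $\bar R_1\le s^2+O(1/n)$, that $e^{-T^2}\ge n^{-1/4}$, and that $s^2\le2$. ∎

## 4 Counterexamples for Data-Driven Tuning

### 4.1 Cross-Validation

GCV is non-monotone even in the isotropic setting. Take $\Sigma=I/d$, $\beta^*=0$ and $\sigma=1$. Fix $n\ge3$ and let $d\to\infty$. Then $A=\sqrt d(K-I)$ converges in law to a centered Gaussian matrix independent of $\vec y$. Uniformly in $\lambda$,
$$G_n(\lambda)=1-\frac{2}{(1+\lambda)\sqrt d}\Big(\frac{\vec y^\top A\vec y}{\|\vec y\|^2}-\frac{\operatorname{tr}A}n\Big)+O_P(1/d).$$
Given $\vec y$, the minimizer thus tends to $0$ with probability $1/2$. By Fatou's lemma, the excess risk is at least $(n/2-o(1))/d$. With one sample, every rule has excess risk at most $1/(d-2)$. So more data can multiply the excess risk of GCV by an arbitrarily large factor.

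Theorem 2 shows that no repair of GCV can keep its accuracy.

**Proposition 3.** *The rule that minimizes $G_n$ over $\mathcal C_n$ (and outputs $\infty$ if that set is empty) has $\mathrm{Reg}_n\le C_\eta\sqrt{\log\log n/n}$ for large $n$. Any rule with this regret has, for each large $n$, a model on which $\bar R_n-\bar R_1\ge s^2n^{-1/2}(\log n)^{-O(1)}$.*

*Proof.* The regret bound is proved in Appendix A.2. For the second claim, apply Theorem 2 with $T\asymp\sqrt{\log\log n}$. ∎

### 4.2 The Interpolation Threshold

At $n=d$, no rule can approach the unrestricted oracle, whether or not it is monotone.

**Proposition 4.** *There is an absolute $c>0$ such that, for every $n\ge2$ and every tuning rule, some model with $d=n$ has $\bar R_n\ge\inf_{\lambda\ge0}R_n(\lambda)+cs^2$.*

*Proof.* Let $\tau$ be small. Draw $\alpha\sim\mathcal N(0,\tau^2I_{n-1})$, and draw $J$ uniformly from $[1,2]$. Let
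$$x=(w,\ \langle\alpha,w\rangle+\tau^2J\zeta).$$
Here $\zeta\sim\mathcal N(0,1)$, and $w$ is an independent isotropic Gaussian scaled so that $\operatorname{tr}\Sigma=1$. In model A, $y=\zeta$. In model B, $y$ is an independent standard Gaussian. The oracle risks are $0$ and $1$.

Let $t$ be $\tau^2$ times the last fitted coefficient. If $|t|<1/4$, the risk in A is at least $1/4$. Otherwise, the excess risk in B is at least $1/16$. So it suffices to bound the total variation distance between the two mixtures away from one.

Let $W$ have rows $w_i$, and let $u$ be a unit normal to its column space. As $\tau\to0$, the matrix $W$ becomes independent of $(\alpha,J)$ in total variation. The last column of $X$ is equivalent to the pair
$$\big(\alpha+\tau^2JW^\dagger\vec\zeta,\ \ J\langle u,\vec\zeta\rangle\big).$$
Replacing its first entry by $\alpha$ changes the joint law by $o(1)$, since $\tau^2\ll\tau$. The distance therefore tends to that between $(g,Jg)$ and $(g,Jg')$, for independent standard Gaussians $g,g'$. This is an absolute constant below one. ∎

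## 5 Discussion and Conclusion

Removing sample-wise double descent from Gaussian ridge regression requires neither an oracle nor isotropy. It does require caution. A rule must decline gains smaller than about $\sqrt{\log n/n}$, and a rule that captures substantially smaller gains is sometimes hurt by more data. Our constants are not optimized, and we have not evaluated the rule experimentally.

**Open Questions.** First, does Theorem 1 extend to sub-Gaussian covariates and nonlinear responses? Identities (2)–(4) use only i.i.d. sampling, but our estimates use Gaussianity. Second, can one data-driven rule be monotone in both the sample size and the number of random features? Third, is there a simple criterion, symmetric in the samples, whose minimizer is monotone and attains the optimal rate?

## A Appendix

We use the notation of Section 2.2.

### A.1 Default Schedule Proofs

*Proof of Lemma 2.* Here $C$ denotes absolute constants that do not depend on $C_0$. The risk is a quadratic form in $\theta$. By sign symmetry, this form is diagonal in an eigenbasis of $\Sigma$. We may therefore assume that $\Sigma\theta=\mu\theta$.

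Put $\lambda=\lambda_n^0$, and write $K=K'+\mu\vec y\vec y^\top$ with $K'\succeq0$. The Sherman–Morrison formula gives
$$\langle v,\theta\rangle=\frac1{1+\mu\vec y^\top(K'+\lambda I)^{-1}\vec y},\qquad r=\langle v,\theta\rangle\,\lambda(K'+\lambda I)^{-1}\vec y .$$
Hence $\|r\|\le\|v\|\|\vec y\|$ and $\|v\|\ge\lambda/(\lambda+\operatorname{tr}K)$. Also $M\succeq\Sigma/(\lambda+\operatorname{tr}K)$. By Jensen's inequality,
$$b\ge\frac{\lambda^2\operatorname{tr}\Sigma^2}{(\lambda+n)^4}.\tag{10}$$

Let $\psi=\|\vec y\|^2\operatorname{tr}K/n^2$. Chi-square tail bounds give $\Pr(\psi>C)\le2e^{-n}$. By (1), this event contributes at most $Cne^{-n/2}\operatorname{tr}\Sigma^2/\lambda^2$ to $\mathbb E[\psi L_n\operatorname{tr}M^2]$. Comparing with (10), we get
$$\mathbb E[\psi L_n\operatorname{tr}M^2]\le Cb.\tag{11}$$

Let primes denote quantities at penalty $\lambda'=\lambda\exp(u)$, where $0\le u\le\frac3{4(n+1)}$. Then $\exp(-u)M\preceq M'\preceq M$. The resolvent identity gives $v'-v=(\exp(u)-1)M'Z^\top r$. Using (1) and $\|H'\|\le\operatorname{tr}K/\lambda$, we find
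$$\|v'-v\|^2\le\psi L_n\|M\|/\lambda .$$
Minkowski's inequality and (11) now give
$$\sqrt{a'}\le\sqrt a+\sqrt{Cb/\lambda},\qquad\sqrt{b'}\ge\exp(-u)(1-C/\lambda)\sqrt b.\tag{12}$$

Next apply $1-jq\le(1+q)^{-j}\le1$ in (2), (3) and (6). Since $\mathbb E_z[z_i^2q]\le3/\lambda$ and $\mathbb E_z[e^2\|Mz\|^2q]\le15L_n\operatorname{tr}M^2/\lambda$, we obtain
$$R_{n+1}(\lambda)-R_n(\lambda)\le-2a+b+Ca/\lambda,\qquad\partial R_{n+1}(\lambda')\le2(n+1)\big[a'-(1-C/\lambda)b'\big].$$
Insert (12) and integrate over $u$. This gives
$$R_{n+1}(\lambda^0_{n+1})-R_n(\lambda_n^0)\le-\frac a2+\Big[1-(n+1)\big(1-e^{-3/(2(n+1))}\big)\Big]b+\frac{C(a+b)}{\sqrt\lambda}.$$
The bracket is largest at $n=1$, where it is below $-1/20$. For large $C_0$, the right side is thus at most $-b/40$. The lemma follows from (10) and $\lambda\asymp n^{3/4}$. ∎

### A.2 Concentration Proofs

Here $n$ is large, and constants may depend on $\eta$.

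**Lemma 5.** *With probability at least $1-e^{-cn}$, we have $n\|M\|+\operatorname{tr}M\le C$ for all $\lambda\in I_n$. This holds whether $M$ is computed from $n$ or from $n-1$ samples.*

*Proof.* Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $\Sigma$, padded with zeros. Put
$$k=\lceil(1-\eta/8)n\rceil,\qquad S=\sum_{j>k}\mu_j,\qquad\tau=n\mu_k+S .$$
Use subscripts $h$ and $t$ for the first $k$ coordinates and the remaining ones. The following two bounds hold with probability at least $1-e^{-cn}$:
$$Z_h^\top Z_h\succeq cnI\ \text{ already on the first $n-1$ rows},\qquad\|K_t-SI\|\le C\big(n\mu_k+\sqrt{n\mu_kS}\big).$$
The first is the Gaussian singular value bound of Davidson and Szarek (2001). The second is Bernstein's inequality for $\sum_{j>k}\mu_jg_j^2$, with a union bound over a net of the unit sphere of $\mathbb R^n$.

On this event $\|K_t\|\le C\tau$. Also, the $k$th largest eigenvalue of $K$ is at least $\max\{cn\mu_k,\ S/2-Cn\mu_k\}\ge c\tau$. If $\tau>0$, it follows that every $\lambda\in I_n$ satisfies
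$$\eta/4\le1-\bar h_n(\lambda)\le\eta/8+C\lambda/\tau+e^{-cn}.$$
Hence $\tau\le C\lambda$.

Now $\|M\|$ is the largest value of $\|u\|^2$ over vectors $u=\Sigma^{1/2}w$ with $\|Zu\|^2+\lambda\|w\|^2\le1$. Such a vector has
$$\|u_t\|^2\le\mu_k/\lambda\le C/n,\qquad\|Z_tu_t\|^2\le\|K_t\|/\lambda\le C.$$
So $\|Z_hu_h\|\le C$, which gives $\|u_h\|^2\le C/n$. Finally, $\operatorname{tr}M\le k\|M\|+S/\lambda\le C$. ∎

Put $\bar M=nM$, $U=\sqrt nMZ^\top$ and $\bar r=r/\sqrt n$. A *monomial* is an expression $u^\top\Pi u'$ or $\frac1n\operatorname{tr}\Pi$. Here $u,u'\in\{v,\bar r\}$, and $\Pi$ is a product of the matrices $\bar M,U,U^\top,H$, nonempty in the trace case. Examples include
$$L_n,\quad\|\bar r\|^2,\quad h_n,\quad\operatorname{tr}M,\quad n\operatorname{tr}M^2,\quad n\,v^\top Mv,\quad\tfrac12\partial L_n=v^\top U\bar r.\tag{13}$$

**Lemma 6.** *Let $\Phi$ be a fixed monomial, computed from $n$ or $n-1$ samples. Then $|\mathbb E\Phi|\le C$ on $I_n$. For $\log\log n\le p\le\sqrt n$,*
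$$\Big\|\sup_{\lambda\in I_n}|\Phi-\mathbb E\Phi|\Big\|_{L^p}\le C\sqrt{p/n}.$$

*Proof.* Let $\Xi=1+\|\bar M\|+\operatorname{tr}M+\|\vec y\|^2/n$. Off the event of Lemma 5, we still have $\operatorname{tr}M\le n^{1/\eta}$. So every fixed power of $\Xi$ is bounded in $L^p$ for $p\le\sqrt n$. By (1), the norms of $v,\bar r,\bar M,U,H$ are at most $C\Xi$. Hence $|\Phi|\le C\Xi^C$.

Differentiating in $Z$ along a direction $\Gamma$ gives
$$\begin{aligned}
\sqrt n\,d\bar M&=-\bar M\Gamma^\top U^\top-U\Gamma\bar M, & \sqrt n\,dv&=-\bar M\Gamma^\top\bar r-U\Gamma v,\\
\sqrt n\,dU&=\bar M\Gamma^\top(I-H)-U\Gamma U, & \sqrt n\,d\bar r&=(I-H)\Gamma v-U^\top\Gamma^\top\bar r,\\
\sqrt n\,dH&=(I-H)\Gamma U+U^\top\Gamma^\top(I-H).
\end{aligned}$$
Thus $\|\nabla\Phi\|\le C\Xi^C/\sqrt n$. For traces, this uses that $\Gamma$ has rank at most $n$. The Gaussian inequality $\|\Phi-\mathbb E\Phi\|_{L^p}\le C\sqrt p\,\|\nabla\Phi\|_{L^p}$ (Pisier, 1986) proves the bound at each fixed $\lambda$.

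For uniformity, note that
$$\partial\bar M=UU^\top-\bar M,\quad\partial U=UH-U,\quad\partial H=H^2-H,\quad\partial v=U\bar r,\quad\partial\bar r=H\bar r .$$
So $\partial\Phi$ is a linear combination of monomials. Divide $I_n$ into $O(\log n)$ intervals whose lengths in $\log\lambda$ lie between $1$ and $2$. On each of them, $\sup|f|\le\int(|f|+|\partial f|)\,d\log\lambda$. Apply this to $f=\Phi-\mathbb E\Phi$. The maximum over the intervals costs a factor $(C\log n)^{1/p}=O(1)$. ∎

*Proof of Lemma 3.* Let $\delta=\sqrt{\log N/N}$. Apply Lemma 6 with $p$ a large multiple of $\log N$. Together with Markov's inequality, Lemma 5 and a chi-square bound, this gives an event $\mathcal G$ of the required probability. On it, for all $n\in[N,2N+1]$ and $\lambda\in I_n$, we have $\Xi\le C$. Moreover, $\|\vec y\|^2/n$ and all the quantities in (13) are within $O(\delta)$ of their means.

Given the data, the variables $e\,v^\top Mz$ and $e^2\|Mz\|^2$ have $L^2$ norm at most $C\Xi^C/n$. The variable $q-\operatorname{tr}M$ has $L^2$ norm at most $C\Xi/\sqrt n$. By (2) and (6),
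$$D_n=-\frac{2v^\top Mv}{1+\operatorname{tr}M}+\frac{L_n\operatorname{tr}M^2}{(1+\operatorname{tr}M)^2}+O(\Xi^Cn^{-3/2}).\tag{14}$$
Let $\gamma=1+\mathbb E\operatorname{tr}M=O(1)$. By Lemma 6, $\|1+q-\gamma\|_{L^2}=O(n^{-1/2})$. Also $a,b=O(1/n)$. Lemma 1 and the Cauchy–Schwarz inequality therefore give
$$R_{n+1}-R_n=-\frac{2a}\gamma+\frac b{\gamma^2}+O(n^{-3/2}),\qquad\frac{\partial R_{n+1}}{n+1}=\frac{2a}{\gamma^2}-\frac{2b}{\gamma^3}+O(n^{-3/2}),\tag{15}$$
$$1-\bar h_{n+1}=\frac1\gamma+O(n^{-1/2}),\qquad\frac{\mathbb E\|r^{(n+1)}\|^2}{n+1}=\frac{R_n}{\gamma^2}+O(n^{-1/2}).\tag{16}$$
For $\lambda\in I_n$, these also hold with $n-1$ in place of $n$. Hence
$$\frac{\mathbb E\|\bar r\|^2}{(1-\bar h_n)^2}=R_n+O(n^{-1/2}).\tag{17}$$

(a) By (17), all three differences are $O(\delta)$ on $\mathcal G$.

(b) By (16), on $\mathcal G$ we have $\log(\lambda^+/\lambda)=\gamma/(n+1)+O(\delta/n)$. In particular $\lambda^+\le2\lambda$, and $[\lambda,\lambda^+]\subset I_{n+1}$. There $\partial^2R_{n+1}$ is bounded, since it is a combination of means of monomials. Taylor's formula and (15) give
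$$R_{n+1}(\lambda^+)-R_n(\lambda)=-b/\gamma^2+O(\delta/n).$$

(c) By (14) and (15), $D_n=R_{n+1}-R_n+O(\delta/n)$ on $\mathcal G$. Also $\partial L_{n+1}=\partial R_{n+1}+O(\delta)$ on $[\lambda,\lambda']$, and this interval has length $O(1/n)$ in $\log\lambda$.

Taking $C_1$ large proves all three claims. ∎

*Proof of the regret bound in Proposition 3.* Take the epoch containing $n$. On $\mathcal G$, (17) bounds $\sup_{I_n}|G_n-L_n|$ by a constant times
$$n^{-1/2}+\big|\|\vec y\|^2/n-1\big|+\sum_{\Phi\in\{L_n,\|\bar r\|^2,h_n\}}\sup_{I_n}|\Phi-\mathbb E\Phi| .$$
By Lemma 6 with $p=\log\log n$, this has mean $O(\sqrt{\log\log n/n})$.

Fix $\lambda\in\Lambda_n$ with $\lambda\le n^2$. By Step 1 of the proof of Theorem 1, the GCV minimizer has loss at most $L_n(\lambda)+2\sup_{I_n}|G_n-L_n|$ on $\mathcal G$. By (5), penalties above $n^2$ improve on $R_n(n^2)$ by only $O(1/n)$. By (1), the event $\mathcal G^c$ contributes $O(1/n)$. Taking expectations completes the proof. ∎
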